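# The Minimum Cost of Non-Convex Federated Learning with Non-IID Data: Mini-Batch Size, Staleness and User Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning server pays for every sample that a user processes and for every upload. We determine, up to universal constants, the least total payment with which any randomized algorithm can find an ε-stationary point of a non-convex loss when the users' data are non-IID. The result holds for every profile of prices, noise levels and smoothness constants. Its leading term is a rank-weighted sum over the users. It shows that the square-root rule for mini-batch sizes can overpay by a factor of order $N$, even when the $N$ users differ only in their computation prices. The optimal design gives each user its own staleness, and extrapolates stale gradients so that errors on different time scales are nearly orthogonal. We also determine the least computation cost and the least communication cost when users may take unlimited local steps.**

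***Index Terms*—Federated learning, mini-batch size, staleness, non-IID data, minimax cost.**

## I. Introduction

In federated learning (FL), a server trains a model on data that stay on users' devices. Every gradient has a price. A device spends energy on each sample in its mini-batch, and it spends more on the upload, by an amount that depends on its wireless channel. Both prices can differ widely among users.

Zhao and Gong [1] treated the quality of an update, set by its mini-batch size, as a design variable. For IID data, they minimized these two costs plus an upper bound on the loss of stochastic gradient descent (SGD). Their mini-batch sizes scale as the inverse square root of the computation price. They left the non-IID case open. There an expensive user cannot be replaced by a cheap one, because the two hold different parts of the objective.

This paper solves that design problem for prices that are fixed in time, with optimality among all algorithms. There are three difficulties. 1) The server can reuse an expensive user's old gradients, so staleness is a second design variable, and it causes bias. 2) Saving uploads calls for gradient differences, which accumulate sampling noise. 3) A tight lower bound must make many groups of users costly at once, each on its own time scale.

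Our contributions are the following.

- We give a closed formula for the minimum total cost (Theorem 1). The central finding is its leading, noise-driven term, which depends on how the users rank against each other.
- We give a design of staleness, user selection and mini-batch sizes that attains all terms of the formula together, with no logarithmic loss (Theorem 3).
- We show that local steps cannot lower the minimum computation cost. We also find the minimum communication cost when local steps are allowed (Theorems 2 and 4).

Section II discusses earlier work and Section III gives the model. Section IV states the cost bounds, Section V presents the designs, and Section VI compares them with the square-root rule. All proofs are in the appendices.

## II. Related Work

**Cost-Aware Sampling.** Sampling each source in proportion to its standard deviation, divided by the square root of its price, is the classical way to estimate one sum. It goes back to Neyman allocation [2]. Mohri et al. [3] optimize the sampling distribution of SGD for priced components. Chen, Wei and Luo [4] give upper and lower bounds for non-convex problems with user-dependent noise, in terms of the arithmetic mean of the noise levels. Tyurin [5] finds the optimal time for users of unequal speed when only the global loss is assumed smooth. We show that the square-root allocation is optimal for the worst split of smoothness among users, but not in general.

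**Non-Convex Learning with Partial Participation.** For $N$ users with identical parameters, SCAFFOLD [6] and its momentum version [7] use $O(N+N^{2/3}L\Delta/\varepsilon^2)$ uploads. In [7], the factor $N^{2/3}$ improves to $\sqrt N$ if the sample losses are smooth. With exact gradients, SPIDER [8] attains $O(N+\sqrt N L\Delta/\varepsilon^2)$, and importance sampling extends this to unequal smoothness [9]. Peng, Tang and Jia [10] proved this rate optimal for individually smooth components. Jiang, Rodomanov and Stich [11] allow local computation and attach prices to selection strategies. For one noisy user, the optimal sample complexity is due to Arjevani et al. [12].

**Techniques.** Our designs borrow normalized steps [8], nested reference points [13], randomized multilevel estimation [14], and optimistic prediction [15]. Calling different components at different rates is the idea behind gradient sliding [16]. Lemma 1 and the Fourier estimate in Appendix A are almost-orthogonality arguments of a kind standard in harmonic analysis [17]. The lower bounds build on randomly rotated chains [18] and Bernoulli masking [12]. Spreading a hidden direction over many components is also the theme of [10].

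## III. Quality-Aware Distributed Computation with Non-IID Data

**Learning Problem.** The server minimizes

$$F(w)=\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^d,$$

starting from $w_0=0$, where $F(0)-\inf F\le\Delta$. Each $f_i$ is $\ell_i$-smooth, meaning that its gradient is $\ell_i$-Lipschitz, with $\ell_i>0$. Put $L=\sum_i\ell_i$.

One *sample* of user $i$ at $w$ is a fresh unbiased estimate of $\nabla f_i(w)$ with variance at most $s_i^2$. The data weights are absorbed into $f_i$. Thus equally weighted $L$-smooth losses with noise level $\sigma$ have $\ell_i=L/N$ and $s_i=\sigma/N$. We assume no similarity between users and no regularity of individual samples.

**Requests and Costs.** A *request* names a user $i$, a model $w$ and a mini-batch size $b\ge1$. It returns the average of $b$ samples at $w$ and costs $m_i+p_ib$. Here $m_i\ge0$ is the communication price and $p_i>0$ is the computation price, as in [1]. Write $c_i=m_i+p_i$.

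An algorithm knows all these parameters and may choose its requests adaptively and at random. It is *valid* if, over all dimensions and all instances, its expected cost is bounded and its output satisfies $E\|\nabla F(\hat w)\|^2\le\varepsilon^2$. Let $\mathrm{Cost}^*$ be the infimum of the worst-case expected cost over valid algorithms.

**Local Computation.** We also study a more permissive model. In a *session*, user $i$ receives everything that the server knows, takes samples at adaptively chosen points, and returns them all. It charges $m_i$ once, whatever the message length, and $p_i$ per sample. Parallel sessions can be run one after another at the same cost, so we treat sessions as sequential.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## IV. Training Cost Bound Analysis

### A. Case of One Gradient per Upload

Let $q_i=s_i\sqrt{p_i}/\ell_i$. This ratio is large when a user's gradient is expensive to measure and slow to change. Order the users so that $q_1\ge\dots\ge q_N$, put $M_j=\ell_1+\dots+\ell_j$, and define

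$$Q=\sum_j\ell_j\,q_j^{4/5}M_j^{1/5},\qquad P=\sum_i(\ell_ic_i)^{2/3},\qquad S=\sum_i s_i\sqrt{p_i}.$$

**Theorem 1:** There is a universal $c_0>0$ such that, whenever $\varepsilon^2\le c_0L\Delta$,

$$\boxed{\ \mathrm{Cost}^*\asymp\frac{Q^{5/2}\Delta}{\varepsilon^4}+\frac{P^{3/2}\Delta}{\varepsilon^2}+\frac{S^2}{\varepsilon^2}+\sum_ic_i.\ }\tag{1}$$

*Remark 1:* The last two terms are the cost of estimating a single gradient. The second is the cost of following the gradient when samples are exact. For identical users it gives the known $\sqrt N$ rate [8], [10]. The first term is the cost of quality, and it dominates for small $\varepsilon$ whenever there is noise.

*Remark 2:* Synchronous SGD with the square-root rule $b_i\propto s_i/\sqrt{p_i}$ has the leading cost $LS^2\Delta/\varepsilon^4$. Since $S=\sum_j\ell_jq_j$ and $M_j\le L$, Hölder's inequality gives $Q^{5/2}\le LS^2$. The two have the same order when all $q_i$ are equal. Section VI shows that they can be far apart otherwise.

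*Remark 3:* The leading term is not determined by the users' individual costs. Alone, user $i$ would contribute $\ell_is_i^2p_i=\ell_i^3q_i^2$. Suppose that all these numbers equal 1. Then $Q^{5/2}\asymp N^3$ for identical users, but $Q^{5/2}\asymp N^{5/2}$ for $\ell_j=4^j$ and $q_j=8^{-j}$. The reason is that staleness errors add linearly within a time scale and in squares across time scales.

### B. Case of Unlimited Local Computation

For this case, order the users by decreasing $m_i/\ell_i^2$, and put

$$\Lambda_j=\ell_1^2+\dots+\ell_j^2,\qquad W=\sum_jm_j\sqrt{\Lambda_j}.$$

**Theorem 2:** Let $\varepsilon^2\le c_0L\Delta$. Among valid algorithms in the session model:

1. The least worst-case expected computation cost has the order of (1) with all $m_i=0$.
2. If $\ell_i\le L/2$ for all $i$, the least worst-case expected communication cost has the order of $\sum_im_i+W\Delta/\varepsilon^2$.

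*Remark 4:* For identical users, $W\asymp m_1L\sqrt N$, so local steps save only a constant factor in communication. They can save much more for unequal users. If $\ell_j=(3/2)^j$ and $m_j=1/\ell_j$, then $W\asymp N$ while $P^{3/2}\ge N^{3/2}$.

## V. Cost-Aware Staleness, User Selection and Mini-Batch Size Design

Both designs use the same outer loop. Let $\delta$ be a small constant multiple of $\varepsilon$, and set $\eta=\delta/L$ and $T=\lceil L\Delta/\delta^2\rceil$. In rounds $t=0,\dots,T-1$, the server forms an estimate $v_t$ of $\nabla F(w_t)$ and sets

$$w_{t+1}=w_t-\eta\,v_t/\|v_t\|.\tag{2}$$

It stays put if $v_t=0$. It outputs $w_t$ for a uniformly random $t$ among the rounds with $\|v_t\|\le\frac2T\sum_u\|v_u\|$. We set $w_t=w_0$ for $t<0$. A *dyadic* number is one of $1,2,4,\dots$

### A. Case of One Gradient per Upload

*1) Staleness and Mini-Batch Sizes:* Define

$$\theta_i^\circ=\frac L{\sqrt Q}\Big(\frac{q_i}{M_i}\Big)^{2/5},\qquad \tau_i^\circ=\frac{L(\ell_ic_i)^{1/3}}{\ell_i\sqrt P},\qquad B_i=\frac{Q\,\ell_i\,q_i^{6/5}}{\delta^2p_iM_i^{1/5}},$$

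with $\theta_i^\circ=0$ if $q_i=0$. The *staleness* $\theta_i$ is the least dyadic number that is at least $\theta_i^\circ$. The *refresh period* $\tau_i$ is the least dyadic number that is at least $\max\{\theta_i,\tau_i^\circ\}$.

Let $Y^i_k$ be the mean of $\nabla f_i(w_t)$ over the block $(k-1)\theta_i\le t<k\theta_i$. The operation $\mathrm{probe}_i(k,b)$ draws a fresh uniform $t$ from this block and requests a mini-batch of size $b$ at the stored model $w_t$. It is an unbiased estimate of $Y_k^i$.

*2) User Selection Algorithm:* Algorithm 1 estimates the block means and extrapolates them.

**Algorithm 1: Extrapolated stale gradients**

1. For each $i$, set $\hat Y^i_{-1}=\hat Y^i_0=\mathrm{probe}_i(0,B_i^0)$, where $B_i^0=\max\{1,\lceil s_iS/(\delta^2\sqrt{p_i})\rceil\}$.
2. In round $t$, do the following for each $i$ such that $t=k\theta_i$ with an integer $k\ge1$.
   - Put $J=\tau_i/\theta_i$, and let $h$ be the largest dyadic divisor of $k$ that is at most $J$.
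   - Put $\pi=(h/J)^{3/2}$ and $b=\max\{1,\lceil B_i\sqrt h/\pi\rceil\}$.
   - If $h=J$, set $\hat Y_k^i=\mathrm{probe}_i(k,b)$.
   - If $h<J$, set $\hat Y_k^i=\hat Y_{k-h}^i$. Then, with probability $\pi$, select user $i$ and add $\pi^{-1}\big(\mathrm{probe}_i(k,b)-\mathrm{probe}_i(k-h,b)\big)$.
3. Finish the round by applying (2) with
$$v_t=\sum_i\big(2\hat Y^i_{\lfloor t/\theta_i\rfloor}-\hat Y^i_{\lfloor t/\theta_i\rfloor-1}\big).$$

Extrapolation does not reduce the order of a single user's worst-case bias, because we assume no second-order smoothness. It makes that bias oscillate, and the next lemma turns the oscillation into a gain.

**Lemma 1:** For finitely many dyadic $\theta$, let $G_\theta(t)$ be a vector sequence that is constant for $t\le0$ and has increments of norm at most $\gamma_\theta$. Let $Y_{\theta,k}$ be its mean over $(k-1)\theta\le t<k\theta$, and put

$$R_\theta(t)=G_\theta(t)-2Y_{\theta,\lfloor t/\theta\rfloor}+Y_{\theta,\lfloor t/\theta\rfloor-1}.$$

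Then

$$\frac1T\sum_{t=0}^{T-1}\Big\|\sum_\theta R_\theta(t)\Big\|^2\le120\sum_\theta(\gamma_\theta\theta)^2.$$

The lemma is deterministic, so it applies even though the training path depends on past noise.

**Theorem 3:** If $\varepsilon^2\le L\Delta$ and $\delta=\varepsilon/350$, then Algorithm 1 is valid. Its expected cost is at most a universal constant times the right side of (1).

*Remark 5:* Suppose that users differ only in price. Apart from rounding, the user with the $j$th highest computation price has staleness proportional to $(p_j/j^2)^{1/5}$. Its sampling rate $B_j/\theta_j$ is proportional to $p_j^{-3/5}j^{1/5}$.

### B. Case of Unlimited Local Computation

A session lets a user evaluate gradients along a predicted stretch of the path. For dyadic $h$, put $w_t^h=2w_{t-h}-w_{t-2h}$. This point is known $h$ rounds in advance. Let $\tau_i$ now be the largest dyadic number that is at most $L/\sqrt{\Lambda_i}$.

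- At each multiple of $\tau_i$, user $i$ returns $\nabla f_i(w_t^{\tau_i})$ for the $\tau_i$ rounds starting there.
- For each dyadic $h<\tau_i$ and at each multiple of $h$, user $i$ is selected with probability $(h/\tau_i)^{3/2}$. If selected, it returns $\nabla f_i(w_t^h)-\nabla f_i(w_t^{2h})$ for the $h$ rounds starting there.

The estimate $v_t$ is the sum of all vectors returned for round $t$, each divided by its selection probability. The gradients are estimated with sufficiently large mini-batches.

**Theorem 4:** If $\varepsilon^2\le L\Delta$ and $\delta/\varepsilon$ is a small enough universal constant, this algorithm is valid. Its expected communication cost is $O(\sum_im_i+W\Delta/\varepsilon^2)$.

## VI. Performance Comparison

We evaluate the formulas analytically. Take $\ell_i=L/N$, $s_i=\sigma/N$ and $p_1\ge\dots\ge p_N$. The leading term of (1) becomes

$$\frac{L\Delta\sigma^2}{N^3\varepsilon^4}\Big(\sum_jp_j^{2/5}j^{1/5}\Big)^{5/2}.$$

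The table gives the orders for $p_j=j^{-\alpha}$ with $\alpha$ fixed, in units of $L\Delta\sigma^2/\varepsilon^4$.

| Price profile | SGD with the square-root rule | Optimum |
|---|---|---|
| $0\le\alpha<2$ | $N^{-\alpha}$ | $N^{-\alpha}$ |
| $2<\alpha<3$ | $N^{-2}$ | $N^{-\alpha}$ |
| $\alpha=3$ | $N^{-2}$ | $N^{-3}\log^{5/2}N$ |
| $\alpha>3$ | $N^{-2}$ | $N^{-3}$ |

The square-root rule is optimal for moderately spread prices. When a few users are much more expensive than the rest, deliberate staleness saves a factor of up to $N$. The same comparison holds for equal prices and variances $\sigma^2j^{-\alpha}$, so the gain also applies to plain sample complexity.

## VII. Conclusion and Future Work

We have determined the minimum cost of non-convex FL with non-IID data for every profile of prices, noise levels and smoothness constants. The optimal design chooses each user's staleness together with its mini-batch size and selection probability.

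In the session model we found the optimum of each resource separately, and we do not prove that one algorithm attains both. Time-varying prices, deadlines and unknown problem parameters also remain open. We have not tried to optimize the constants.

## Appendix A: Proofs of the Upper Bounds

### The outer loop

Put $e_t=v_t-\nabla F(w_t)$ and $\bar e^2=\frac1T\sum_t\|e_t\|^2$. Smoothness and (2) give

$$F(w_{t+1})\le F(w_t)-\eta\|v_t\|+\eta\|e_t\|+L\eta^2/2.$$

Summing gives $\frac1T\sum_t\|v_t\|\le\frac32\delta+\bar e$. At least $T/2$ rounds are eligible for output. Hence

$$E\|\nabla F(\hat w)\|^2\le E\big[8(\tfrac32\delta+\bar e)^2+4\bar e^2\big]\le36\delta^2+20E\bar e^2.\tag{3}$$

### Proof of Lemma 1

Fix $\theta$ and drop it from the subscripts. We have $\|Y_k-Y_{k-1}\|\le\gamma\theta$ and $\|R(t)\|\le3\gamma\theta$.

The sum of $R$ over $k\theta\le t<(k+1)\theta$ is $\theta(Y_{k+1}-2Y_k+Y_{k-1})$. These block sums telescope, to a vector of norm at most $2\gamma\theta^2$. An incomplete block adds at most $3\gamma\theta^2$. So every partial sum of $R$ has norm at most $5\gamma\theta^2$.

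Next, $R$ changes by at most $\gamma$ per round, plus $3\gamma\theta$ at each block boundary. Its total variation over $0\le t<T$ is therefore at most $4\gamma T$. Since $R(0)=0$, also $\|R(T-1)\|\le4\gamma T$.

For $\theta\le\theta'$, summation by parts now gives

$$\Big|\sum_{t=0}^{T-1}\langle R_\theta(t),R_{\theta'}(t)\rangle\Big|\le5\gamma_\theta\theta^2\cdot8\gamma_{\theta'}T=40T\,(\gamma_\theta\theta)(\gamma_{\theta'}\theta')\,\frac\theta{\theta'}.$$

The symmetric matrix with entries $2^{-|a-b|}$ has row sums at most 3, and so has norm at most 3. Summing over all pairs proves the lemma. ∎

### Proof of Theorem 3

*Parameters.* Let $L_\theta=\sum_{j:\theta_j=\theta}\ell_j$. Then $L_\theta^2\le2\sum_{j:\theta_j=\theta}\ell_jM_j$. Also $\theta_j\le2\theta_j^\circ$ unless $\theta_j=1$. Therefore

$$\sum_\theta(L_\theta\theta)^2\le L^2+8\sum_j\ell_jM_j(\theta_j^\circ)^2\le9L^2.\tag{4}$$

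Since $\tau_i\le\max\{\theta_i,2\tau_i^\circ\}$ and $\sum_i(\ell_i\tau_i^\circ)^2=L^2$, we get $\sum_i\ell_i^2\tau_i^2\le13L^2$. Substituting the definitions, and reading $0/0$ as 0, gives

$$\sum_i\frac{s_i^2}{B_i}\le\delta^2,\quad\sum_i\frac{s_i^2}{B_i^0}\le\delta^2,\quad\sum_i\frac{c_i}{\tau_i}\le\frac{P^{3/2}}L,\quad\sum_i\frac{p_iB_i}{\theta_i}\le\frac{Q^{5/2}}{L\delta^2}.\tag{5}$$

*Random error.* Consider one execution of step 2 with $h<J$, and condition on everything before it. The added term, taken as zero if the user is not selected, has mean $Y_k^i-Y_{k-h}^i$. The two probed models are at most $2h\theta_i$ rounds apart. So its variance is at most

$$\frac1\pi\Big(4\ell_i^2\eta^2h^2\theta_i^2+\frac{2s_i^2}b\Big)\le4\ell_i^2\eta^2\tau_i^2\sqrt{h/J}+\frac{2s_i^2}{B_i\sqrt h}.$$

The same bound covers the single probe when $h=J$.

Unroll the recursion for $\hat Y_k^i-Y_k^i$. The value of $h$ strictly increases along the way. So this error is a sum of at most one centered term for each dyadic $h\le J$, and possibly the initial error. Which terms appear is deterministic. Over all users and rounds, the centered terms are martingale differences and hence orthogonal.

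Both $\sum_h\sqrt{h/J}$ and $\sum_hh^{-1/2}$ are less than 4. For any fixed indices $k_i$, it follows that

$$E\Big\|\sum_i(\hat Y^i_{k_i}-Y^i_{k_i})\Big\|^2\le\sum_i\Big(16\ell_i^2\eta^2\tau_i^2+\frac{8s_i^2}{B_i}+\frac{s_i^2}{B_i^0}\Big)\le217\delta^2.$$

Thus replacing every $\hat Y$ by $Y$ changes $v_t$ by at most $3\sqrt{217}\,\delta<45\delta$ in root mean square.

*Staleness error.* Apply Lemma 1 to $G_\theta(t)=\sum_{i:\theta_i=\theta}\nabla f_i(w_t)$, with $\gamma_\theta=\eta L_\theta$. By (4), the rest of $e_t$ has time-averaged square at most $1080\delta^2<(33\delta)^2$. So $E\bar e^2\le(78\delta)^2$, and (3) is at most $(350\delta)^2=\varepsilon^2$.

*Cost.* Step 1 costs at most $\sum_ic_i+S^2/\delta^2$. For user $i$, each value of $h$ occurs at most $T/(h\theta_i)$ times. Each occurrence costs at most $2(\pi c_i+p_iB_i\sqrt h)$ in expectation. Summing over $h$ gives at most $8T(c_i/\tau_i+p_iB_i/\theta_i)$. Now use (5) and $T\le2L\Delta/\delta^2$. ∎

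### Proof of Theorem 4

The number of gradients used and their weights are bounded independently of $d$. Mini-batches of a size independent of $d$ therefore make the contribution of sampling noise at most $\delta$ in root mean square. We may ignore it.

If every selection indicator were replaced by its mean, $v_t$ would telescope to $\nabla F(w_t^1)$. This is within $2L\eta=2\delta$ of $\nabla F(w_t)$.

Each returned vector is determined before its indicator is drawn, so the selection errors in $v_t$ are orthogonal. The users with $\tau_i=\tau$ satisfy $\sum\ell_i^2\le L^2/\tau^2$, by the definition of $\tau_i$ for the last of them. The mean square selection error in round $t$ is thus at most

$$\sum_hE\|w_t^h-w_t^{2h}\|^2\sum_{\text{dyadic }\tau>h}\frac{L^2}{\tau^2}\Big(\frac\tau h\Big)^{3/2}\lesssim L^2\sum_h\frac{E\|w_t-w_t^h\|^2}{h^2}.$$

Extend the path by a constant after round $T$. The sequence $w_t-w_t^h$ is obtained from the increments of the path by a filter with squared frequency response $|1-e^{\mathrm ih\omega}|^4/|1-e^{\mathrm i\omega}|^2$. For $0<|\omega|\le\pi$,

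$$\sum_{\text{dyadic }h}\frac{|1-e^{\mathrm ih\omega}|^4}{h^2|1-e^{\mathrm i\omega}|^2}\lesssim\sum_{\text{dyadic }h}\min\{(h\omega)^2,(h\omega)^{-2}\}\lesssim1.$$

Parseval's identity gives $\sum_t\sum_hh^{-2}\|w_t-w_t^h\|^2\lesssim\eta^2T$ on every path. Hence $E\bar e^2\lesssim\delta^2$, and (3) gives validity.

User $i$ needs one session in round 0. Afterwards its expected number of sessions is at most $\sum_{h\le\tau_i}(T/h)(h/\tau_i)^{3/2}\le4T/\tau_i\le8T\sqrt{\Lambda_i}/L$. ∎

## Appendix B: A Hard Instance with Many Time Scales

The instance is a chain of $T$ gates. Each group of users holds a *track* of hidden coordinates. A clock variable determines which coordinates of each track can be seen. Tracks advance at different rates, and a gate opens only when most tracks, by weight, have their current coordinate set.

### Construction

Fix the following functions.

- $\psi$ is $C^2$ and nondecreasing, equals 0 on $(-\infty,1]$, and equals 1 on $[2,\infty)$.
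- $\phi$ is odd and $C^2$, with $\phi(u)=u$ on $[-4,4]$, $0\le\phi'\le1$, $|\phi|\le5$, and $\phi''$ bounded.
- $\beta(u)=\psi(u+2)\psi(4-u)$. It equals 1 on $[0,2]$ and vanishes outside $(-1,3)$.
- $\Pi_r$ is defined by $\Pi_r(0)=0$ and $\Pi_r'(u)=\mathrm{sign}(u)\min\{1,(|u|-r)_+\}$.

Let $T\ge1$ be an integer. Take finitely many tracks $g$, with amplitudes $a_g>0$ and periods $\tau_g$ such that

$$\tfrac34\le\sum_ga_g^2\le1,\qquad1\le\tau_g\le T.$$

We call $a_g^2$ the *mass* of track $g$. The variable $X$ consists of a clock $z$, chain coordinates $y_1,\dots,y_T$, and track coordinates $x_{g,k}$ for $0\le k\le(T-1)/\tau_g$. By convention, $y_t=3$ for $t\le0$ and $y_t=0$ for $t>T$. For $0\le t<T$, put

$$\Gamma_t=\psi(y_t)+\psi(y_{t+1}),\qquad\mu_t=\sum_ga_g^2\,\psi\Big(\frac{x_{g,\lfloor t/\tau_g\rfloor}}{a_g\tau_g}\Big).$$

Define

$$\begin{aligned}
H_{\rm clock}&=\int_0^z\Big(\tfrac12-\sum_{t\in\mathbb Z}(1-|u-t|)_+\,\psi(y_t-1)\Big)du-\sum_{t=1}^T\psi(y_t),\\
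H_{\rm chain}&=-\sum_{t=0}^{T-1}\Gamma_t\,\psi(8\mu_t-3)\,\big(10+\phi(y_t)+\phi(y_{t+1})\big),\\
H_{\rm wall}&=\sum_{t=1}^T\Pi_3(y_t)+\sum_{g,k}\tau_g\Pi_{2a_g}(x_{g,k}/\tau_g),\\
H_g&=-a_g\tau_g\sum_k\beta(z/\tau_g-k)\,\phi(x_{g,k}/\tau_g).
\end{aligned}$$

Let $H_*=AH_{\rm clock}+H_{\rm chain}+H_{\rm wall}$ and $H=H_*+\sum_gH_g$, where $A$ is chosen below. Call $(g,k)$ *active* if $z/\tau_g-k\in(-1,3)$. Each track has at most four active coordinates.

For sessions we use a *locked* version. In it all $\tau_g=1$, and the $k$th term of $H_g$ is multiplied by $\Gamma_k$. The lemmas below cover both versions.

**Lemma 2:** There are universal constants $A$ and $C_0$ with the following properties.

(a) $H_*$ is $C_0$-smooth and $H_g$ is $(C_0a_g/\tau_g)$-smooth. These functions vanish at 0 and have bounded gradients. Moreover, $H\ge-C_0T$.

(b) If $y_T\le1$, then $\|\nabla H(X)+X/(10T)\|>1/4$.

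*Proof:* We use two elementary inequalities:

$$|\phi(u)|\le2a+5|\Pi_{2a}'(u)|,\qquad\Pi_{2a}(u)\ge\Pi_{2a}'(u)^2/2.\tag{6}$$

(a) The Hessian of $H_{\rm wall}$, where it exists, is diagonal and bounded. That of $H_{\rm clock}$ has bounded entries, at most four of which are nonzero and off the diagonal. The function $H_g$ has at most four active terms, each with second derivatives $O(a_g/\tau_g)$.

For the chain, take any direction $\zeta$. By Cauchy–Schwarz, both $\langle\nabla\mu_t,\zeta\rangle^2$ and $|\zeta^\top\nabla^2\mu_t\,\zeta|$ are $O\big(\sum_g\zeta_{g,\lfloor t/\tau_g\rfloor}^2/\tau_g^2\big)$. Each track coordinate occurs for at most $2\tau_g$ values of $t$, so these bounds sum to $O(\|\zeta\|^2)$. Each chain term is a fixed function of $(y_t,y_{t+1},\mu_t)$ with bounded first and second derivatives. So $H_{\rm chain}$ is $O(1)$-smooth.

The values at 0 and the boundedness of the gradients can be read from the definitions. Also $H_{\rm clock}\ge-2T$ and $H_{\rm chain}\ge-40T$. By (6), an active term of $H_g$ plus its wall term is at least

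$$\tau_g\big(\Pi'^2/2-4a_g^2-10a_g|\Pi'|\big)\ge-54a_g^2\tau_g.$$

These bounds sum to at least $-216T$, and the other wall terms are nonnegative.

(b) Let $D=\nabla H(X)+X/(10T)$, and suppose that $\|D\|\le1/4$.

*Step 1: the tracks exert a bounded force.* The derivative of $H_{\rm chain}+H_g$ in $x_{g,k}$ is $O(a_g)$. The wall derivative and $x_{g,k}/(10T)$ never have opposite signs. Hence $|\Pi_{2a_g}'(x_{g,k}/\tau_g)|\le|D_{g,k}|+O(a_g)$. By (6) and Cauchy–Schwarz,

$$\sum_{(g,k)\text{ active}}a_g|\phi(x_{g,k}/\tau_g)|=O(1).$$

So there is a universal $C_2$, independent of $A$, such that

$$\Big|\partial_z\sum_gH_g\Big|\le C_2,\qquad\Big|\partial_{y_s}\sum_gH_g\Big|\le C_2\psi'(y_s)\quad\text{for all }s.$$

Choose $A=2C_2+2$.

*Step 2: the clock points to an unfinished link.* If $z\le0$, then $\partial_zH_{\rm clock}=-1/2$ and $D_z\le-1$. If $z\ge T$, then $y_T\le1$ gives $\partial_zH_{\rm clock}=1/2$ and $D_z\ge1$. So $0<z<T$, and $|D_z|\le1/4$ forces $|\partial_zH_{\rm clock}|<1/2$.

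Put $t=\lfloor z\rfloor$. A convex combination of $\psi(y_t-1)$ and $\psi(y_{t+1}-1)$ then lies strictly between 0 and 1. Hence $\Gamma_t\ge1$, and $y_s<3$ for some $s\in\{t,t+1\}$. Since $y_0=3$, we have $s\ge1$.

*Step 3: its gate is open.* For each $g$, let $k=\lfloor t/\tau_g\rfloor$, so that $\beta(z/\tau_g-k)=1$. Suppose that $x_{g,k}<2a_g\tau_g$. Then every term of $H$ has a nonpositive derivative in $x_{g,k}$. If $x_{g,k}\ge-4\tau_g$, the function $H_g$ contributes at most $-a_g$. Otherwise the wall contributes $-1$. In both cases $D_{g,k}\le-a_g+a_g/5$.

Such tracks have total mass at most $(5/16)^2<1/8$. Hence $\mu_t\ge5/8$ and $\psi(8\mu_t-3)=1$.

*Step 4: the chain has a large derivative.* Consider the derivative in $y_s$. The clock contributes at most $-A\psi'(y_s)$, which absorbs the contribution of the tracks by Step 1. All other contributions are nonpositive. If $y_s\ge-4$, the $t$th chain term contributes at most $-1$. Otherwise the wall contributes $-1$. So $D_{y_s}\le-1+3/10$, a contradiction. ∎

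### Hiding the coordinates

Let $U$ be a uniformly random $d\times n_0$ matrix with orthonormal columns $u_j$. Suppose that each sample at $w$ is a linear combination of $w$ and the $u_j$. Suppose also that its coefficients depend only on the user, $\|w\|$, $U^\top w$ and independent noise. A column is *revealed* once it has received a nonzero coefficient. We count each sample, and finally the output, as a query.

**Lemma 3:** Fix $n$, $n_0$ and $0<\nu<1$. For large enough $d$, the following holds with probability at least $1-\nu$. Each of the first $n$ queries $w$ satisfies $|\langle u_j,w\rangle|\le\nu\|w\|$ for every column not revealed earlier.

*Proof:* After each query $w$, also give the algorithm $U^\top w$, the noise and the revealed columns. Let $V_r$ be the span of the queries and revealed columns before query $r$. An orthogonal map that fixes $V_r$ pointwise leaves this history unchanged. So the conditional law of $U$ is invariant under such maps.

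Let $e_r$ be the normalized component of query $r$ orthogonal to $V_r$, omitted if it is zero. The $e_r$ are orthonormal, and invariance gives $E\langle u_j,e_r\rangle^2\le1/(d-n-n_0)$. For large $d$, Markov's inequality gives $\sum_{j,r}\langle u_j,e_r\rangle^2\le\nu^2/4$ with probability at least $1-\nu$.

On this event, write a query as $w=\sum_r\alpha_re_r+\sum_jb_ju_j$, where the second sum is over columns revealed earlier. Then

$$\|w\|^2\ge\|\alpha\|^2+\|b\|^2-\|\alpha\|\|b\|\ge\tfrac34\|\alpha\|^2.$$

For any other column, $|\langle u_j,w\rangle|\le\nu\|\alpha\|/2\le\nu\|w\|$. ∎

A valid algorithm takes a bounded expected number of samples, because all $p_i>0$. By Markov's inequality, we can choose $n$ independently of $d$ so that Lemma 3 covers the whole run with probability as close to 1 as we wish. We call such a run *typical*. Validity also gives $\|\nabla F(\hat w)\|\le2\varepsilon$ with probability at least $3/4$. We call a run *successful* if it has both properties. For large $d$, this has probability at least $1/2$.

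### Distributing the instance

Fix $\kappa,L'>0$. Take nonnegative shares with $\sum_i\omega_{i*}=1$ and $\sum_i\omega_{ig}=1$ for each $g$, such that

$$\omega_{i*}+\sum_g\omega_{ig}a_g/\tau_g\le2\ell_i/L'.\tag{7}$$

Let $\chi=1-\psi$, and define

$$\tilde f_i(w)=\chi\Big(\frac{\|w\|}R\Big)\Big(\omega_{i*}H_*+\sum_g\omega_{ig}H_g\Big)(U^\top w)+\frac{\omega_{i*}\|w\|^2}{20T},\qquad f_i(w)=\kappa\rho\,\tilde f_i(w/\rho).$$

The *track part* of $\nabla f_i$ is the vector $\kappa\chi\sum_{g,k}\omega_{ig}(\partial H_g/\partial x_{g,k})\,u_{g,k}$. A sample is $\nabla f_i$, with its track part possibly multiplied by an independent random scalar of mean 1.

**Lemma 4:** For suitable $R$ and $\rho$, each $f_i$ is $\ell_i$-smooth and $F(0)-\inf F\le C_1\kappa^2T/L'$, where $C_1$ is universal. In a typical run:

(i) A track coordinate is first revealed only through the track part of a sample.

(ii) If $\|\nabla F(\hat w)\|\le\kappa/4$, there are sample indices $r_0<\dots<r_{T-1}$ with the following property. The tracks $g$ for which $x_{g,\lfloor t/\tau_g\rfloor}$ is revealed before $r_t$ have total mass greater than $1/2$. In the locked version, for $t\ge1$, no $x_{g,t}$ is revealed until after $r_{t-1}$.

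*Proof:* By Lemma 2(a), $H_*$ and $H_g$ have bounded gradients and grow at most linearly. As $R\to\infty$, the cutoff therefore adds only $O(1/R)$ to their smoothness constants and keeps their gradients bounded. These bounds do not depend on $d$. For large $R$, (7) shows that $\tilde f_i$ is $(C\ell_i/L')$-smooth with $C$ universal. Take $\rho=C\kappa/L'$. The bound on the gap follows from $H\ge-C_0T$.

For large $R$, the quadratic term also ensures that $\|\nabla F(w)\|>\kappa/4$ whenever $\|w\|\ge\rho R$. Queries with $\|w\|\ge2\rho R$ reveal nothing. Take $\nu$ small enough in Lemma 3. Then at all other queries, the unrevealed coordinates of $X=U^\top w/\rho$ satisfy $|y_s|<1$ and $|x_{g,k}|<a_g\tau_g$.

At such a track coordinate the derivative of $H_*$ vanishes. This proves (i).

For (ii), we have $\|\hat w\|<\rho R$, so $U^\top\nabla F(\hat w)=\kappa(\nabla H(X)+X/(10T))$. By Lemma 2(b), $y_T$ has been revealed. Let $r_t$ be the first sample that reveals some $y_s$ with $s>t$. At that query $|y_{s'}|<1$ for all $s'>t$, so $\Gamma_{t'}=0$ for all $t'>t$.

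The only term that can have a nonzero derivative in $y_s$ is then the $t$th chain term. So $s=t+1$ and $\mu_t>1/2$. The first fact shows that the $r_t$ strictly increase. The second gives the claimed mass, because unrevealed coordinates contribute nothing to $\mu_t$. In the locked version, $\partial H_g/\partial x_{g,t}$ contains the factor $\Gamma_t$, which is zero up to and including sample $r_{t-1}$. ∎

## Appendix C: Proofs of Theorems 1 and 2

We first relate rank-weighted sums to groups of users.

**Lemma 5:** Let $n_j>0$, $r_1\ge r_2\ge\dots\ge0$, $\alpha>0$ and $0<\gamma\le1$. For $g\in\mathbb Z$, let $N_g$ be the sum of the $n_j$ with $2^g\le r_j<2^{g+1}$, and put $Z_g=2^{\alpha g}N_g^{1+\gamma}$. Then

$$\sum_jn_jr_j^\alpha\Big(\sum_{i\le j}n_i\Big)^\gamma\le C_{\alpha,\gamma}\sum_gZ_g.$$

*Proof:* Since $u\mapsto u^\gamma$ is subadditive, the left side is at most

$$2^\alpha\sum_g\sum_{h\ge g}2^{\alpha g}N_gN_h^\gamma=2^\alpha\sum_g\sum_{h\ge g}Z_g^{\frac1{1+\gamma}}Z_h^{\frac\gamma{1+\gamma}}\,2^{-\frac{\alpha\gamma(h-g)}{1+\gamma}}.$$

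Bound the product of the two powers by $Z_g+Z_h$ and sum the geometric series. ∎

### Proof of Theorem 1

Theorem 3 gives the upper bound. It suffices to prove each of the four terms as a lower bound separately. Fix a valid algorithm. Its guarantees hold for every $U$, and hence for random $U$.

*1) The last two terms.* Take $f_i(w)=\ell_i\|w\|^2/2-8\varepsilon\langle\zeta_i,w\rangle$, where $\zeta=\sum_i\zeta_i$ is a unit vector in the span of $U$. The gap is $32\varepsilon^2/L\le\Delta$. In a successful run $\|L\hat w-8\varepsilon\zeta\|\le2\varepsilon$, so $\|L\hat w\|\le10\varepsilon$. By Lemma 3 with small $\nu$, the projection of $\zeta$ on the unrevealed columns then has norm at most $3/8$.

First choose $\zeta_i=(c_i/\sum_jc_j)^{1/2}u_i$, with exact samples. The contacted users must carry more than half of $\sum_ic_i$. So $\mathrm{Cost}^*\gtrsim\sum_ic_i$.

Next, if $S>0$, choose $\zeta_i=(s_i\sqrt{p_i}/S)u_1$. In each sample, multiply $\zeta_i$ by $\xi/\pi_i$, where $\xi$ is Bernoulli with mean $\pi_i=\min\{1,64\varepsilon^2p_i/S^2\}$. The variance is at most $s_i^2$. Success requires $\xi=1$ at least once. This has probability at most $64\varepsilon^2/S^2$ times the expected cost. So $\mathrm{Cost}^*\gtrsim S^2/\varepsilon^2$.

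*2) Common setup for the first two terms.* Take $\kappa=8\varepsilon$, $L'=L$ and $T=\lfloor L\Delta/(C_1\kappa^2)\rfloor$. For small $c_0$ we have $T\ge1$ and $T\asymp L\Delta/\varepsilon^2$.

We will choose disjoint groups of users and amplitudes with $\sum_ga_g^2=1$. Let $L_g$ be the sum of the $\ell_i$ in group $g$. Set $\omega_{i*}=\ell_i/L$ for all users, and

$$\tau_g=4a_gL/L_g,\qquad\omega_{ig}=\ell_i/L_g\ \text{ for $i$ in group $g$},$$

with the other shares zero. Then (7) holds. Tracks with $\tau_g<1$ have $a_g<L_g/(4L)$, and hence total mass at most $1/16$.

Call a track *long* if $\tau_g>T$. If the long tracks have mass at least $1/8$, we will deduce the bound from part 1. Otherwise, discard the tracks with $\tau_g\notin[1,T]$. The remaining mass exceeds $3/4$, so Lemma 4 applies, in the unlocked version.

Give each coordinate of track $g$ the *value* $a_g^2\tau_g$. It serves at most $2\tau_g$ gates. Summing Lemma 4(ii) over $t$ shows that

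$$\text{a successful run reveals total value greater than }T/4.\tag{8}$$

*3) The second term.* Use one group per user, exact samples, and $a_i^2=(\ell_ic_i)^{2/3}/P$. Then

$$a_i^2\tau_i=4Lc_i/P^{3/2}.$$

If the long tracks have mass at least $1/8$, this identity gives $\sum_ic_i\gtrsim TP^{3/2}/L$, and part 1 suffices. Otherwise, a request to user $i$ costs at least $c_i$. It reveals at most four new track coordinates, of total value at most $16Lc_i/P^{3/2}$. By (8), the expected cost is $\gtrsim TP^{3/2}/L\asymp P^{3/2}\Delta/\varepsilon^2$.

*4) The leading term.* Assume $Q>0$. Let group $g$ consist of the users with $2^g\le q_i<2^{g+1}$, omitting empty groups. Put

$$Z_g=2^{4g/5}L_g^{6/5},\qquad Z=\sum_gZ_g,\qquad a_g^2=Z_g/Z.$$

Lemma 5 gives $Z\gtrsim Q$. By construction,

$$a_g^5=4^gL_g^3/Z^{5/2}.\tag{9}$$

Suppose that the long tracks have mass at least $1/8$. By (9), $2^gL_g=a_g^2\big(\tau_gZ^{5/2}/(4L)\big)^{1/2}$. Since $S\ge\sum_g2^gL_g$, we get $S^2\gtrsim TZ^{5/2}/L$, and part 1 suffices.

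Otherwise, consider a user $i$ in a retained group $g$. Its track part has norm at most $2\kappa\omega_{ig}a_g$. Multiply it by $\xi/\pi_i$, where $\xi$ is Bernoulli with mean

$$\pi_i=\min\{1,\,4\kappa^2\omega_{ig}^2a_g^2/s_i^2\}.$$

The variance is at most $s_i^2$. All other users return exact gradients.

In a typical run, a sample of user $i$ reveals new value at most $4\xi a_g^2\tau_g$. Using $s_i^2=\ell_i^2q_i^2/p_i$ and (9), the conditional mean of this bound is

$$4\pi_ia_g^2\tau_g\le\frac{64\kappa^2L\,p_i\,a_g^5}{q_i^2L_g^3}\le\frac{64\kappa^2L}{Z^{5/2}}\,p_i.$$

The decision to take a sample precedes its noise, so we may sum these means over the run. By (8), the expected sum is at least $T/8$. The expected computation cost is therefore

$$\gtrsim\frac{TZ^{5/2}}{\kappa^2L}\gtrsim\frac{Q^{5/2}\Delta}{\varepsilon^4}.\qquad∎$$

### Proof of Theorem 2

When all $m_i=0$, a session can be simulated by one-sample requests at the same cost. So the first claim follows from Theorem 1.

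For the second claim, Theorem 4 gives the upper bound. The first instance in part 1 above, with $m_i$ in place of $c_i$, gives the lower bound $\sum_im_i$. It remains to obtain $W\Delta/\varepsilon^2$.

Group the users by $2^g\le m_i/\ell_i^2<2^{g+1}$. Let $N_g$ be the sum of the $\ell_i^2$ in group $g$, and let $Z_g=2^gN_g^{3/2}$. Lemma 5 gives $W\lesssim\sum_gZ_g$. Put

$$T_g=\big\lfloor\sqrt{N_g}\,\Delta/(256C_1\varepsilon^2)\big\rfloor.$$

If $T_g=0$, then $Z_g\Delta/\varepsilon^2$ is at most a constant times the sum of the $m_i$ in the group. Such groups are covered by the bound $\sum_im_i$, so we discard them. Over the remaining groups, let $b_g=Z_g/\sum_hZ_h$.

*One instance per group.* Build a locked instance with $T=T_g$, $L'=\sqrt{N_g}$, $\kappa=\kappa_g=16\varepsilon\sqrt{b_g}$ and $\omega_{i*}=\ell_i/L$. Choose its tracks as follows.

- If every member has $\ell_i^2\le N_g/2$, give each member its own track, of mass $\ell_i^2/N_g$.
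- Otherwise, let $i_0$ be the member with $\ell_{i_0}^2>N_g/2$, and use two tracks of mass $1/2$. User $i_0$ holds one. The other $N-1$ users share the second in proportion to their $\ell_i$.

Condition (7) holds in both cases. In the second it uses $L-\ell_{i_0}\ge\ell_{i_0}$. The gap of this instance is at most $b_g\Delta$.

Call the instance *solved* if its gradient at the output has norm at most $\kappa_g/4$. In that case Lemma 4(ii) gives $T_g$ consecutive disjoint intervals of samples, namely those before $r_0$ and those strictly between successive $r_t$. The users sampled in each interval hold tracks of total mass greater than $1/2$.

So each interval involves at least two users. It also involves members of group $g$ whose communication prices sum to at least $2^gN_g/2$. A session involves one user, so it cannot contain a whole interval, and it meets at most two of them. The members of group $g$ therefore receive communication payments of at least $T_g2^gN_g/4\gtrsim Z_g\Delta/\varepsilon^2$.

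*Combining the groups.* Add the instances on separate blocks of variables, with independent rotations. Each user's function is still $\ell_i$-smooth, and the total gap is at most $\Delta$. Lemma 3 applies to each block, with the other blocks treated as part of the algorithm. A union bound makes all blocks typical together.

If $\|\nabla F(\hat w)\|\le2\varepsilon$, the unsolved instances satisfy $\sum16\varepsilon^2b_g\le4\varepsilon^2$. The solved ones thus carry at least three quarters of $\sum_gZ_g$. The groups are disjoint, so their payments add, and the expected communication cost is $\gtrsim\sum_gZ_g\Delta/\varepsilon^2$. Together with the discarded groups, this proves the claim. ∎
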